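\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,booktabs,indentfirst}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fl}{\underline f}

\title{An Elementary Proof of Uniform Risk Separation in Looped Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LoopAda rescales the gradient of a shared block according to the
disagreement among its repeated applications. Tian and Shen proved that, in
a two-predictor regression model, its excess prediction risk over updates
6 through 16 is at most $.65$ times that of Adam at any constant rate in
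$[0,.1]$. Their proof runs interval arithmetic by computer on about two
thousand subintervals of rates. We prove the full theorem, including its
nonlinear and cubic cases, by an argument that can be checked by hand. An
energy identity and Chebyshev's sum inequality bound Adam's risk below by a
quarter of the squared signal, for all these rates at once. For LoopAda,
convexity controls the nuisance coordinate and leaves one scalar recursion,
whose sixteen steps are bounded in a four-decimal table.
\end{abstract}

\section{Introduction}
A looped network applies one block several times, so the gradient of its
weights is a sum with one term for each application.
Adam~\cite{kingma} builds its denominator from the square of this sum.
LoopAda, proposed by Tian and Shen~\cite{tian}, builds it from the squares
of the individual terms, and therefore moves less in coordinates where the
terms disagree. When those coordinates carry only noise, prediction can
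improve.

Tian and Shen establish this improvement in two theorems. The first
concerns a single update and follows from two applications of Taylor's
inequality to assumed slope and curvature bounds. The second
\cite[Theorem~2]{tian} follows both optimizers through sixteen updates,
uniformly over Adam's learning rate. It is the result with a substantial
proof, and it is our subject. That proof covers the range of rates by 803
intervals for the linear block and by 1,240 intervals for the cubic block,
and propagates each interval through all sixteen updates on a grid of mesh
$2^{-128}$. Checking it requires repeating the computation.

We replace the covering by a dichotomy. While Adam's nuisance weight is
still small, it is at least as large as the signal weight, so the two
errors cannot both be small. Once the nuisance weight has become large, a
loss of energy prevents it from swinging back to the origin. The resulting
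lower bound is essentially sharp, and a coarse estimate for LoopAda then
suffices.

\begin{itemize}
\item \textbf{Comparison of adaptive steps.} Of two positive decreasing
gradient histories, the one that decays faster gives the smaller normalized
step (Proposition~\ref{prop:compare}).
\item \textbf{Adam's risk over the rate range.} With signal strength $\mu$,
Adam's risk is at least $\mu^2/4$ through update 16. The proof neither
subdivides the rates nor computes a trajectory
(Proposition~\ref{prop:adam}).
\item \textbf{A scalar recursion for LoopAda.} LoopAda's risk is at most
$.162\mu^2$ over updates 5 through 16. One printed table covers the whole
parameter box, for both the linear and the cubic block
(Proposition~\ref{prop:loop}).
\end{itemize}

\subsection*{Related Work}
The model, the optimizer, and the theorem are due to Tian and
Shen~\cite{tian}, whose proof is the only earlier one known to us. We keep
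three of their observations: the form of an accepted update, the symmetry
in the noise sign, and the continuity argument for general perturbations.
Each is proved again here.

Adam's resemblance to sign descent is discussed by Balles and
Hennig~\cite{balles} and, for the initial phase of training, by Ma, Wu, and
E~\cite{ma}. Dereich, Do, and Jentzen~\cite{dereich} give uniform a priori
bounds for Adam on strongly convex problems. The present problem needs a
finer statement, namely that the iterates stay away from their starting
point.

Our energy argument treats Adam as a heavy-ball method~\cite{polyak} with a
varying step. It draws on the view of momentum methods as damped symplectic
integrators~\cite{franca}. The closest analysis is that of Fong and
Yang~\cite{fong}, who study Adam on quadratics near the edge of stability
with an adaptive Lyapunov function. Their normalized momentum coordinate is
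the variable $p_k$ used below, and we claim no novelty for the energy
identity itself. We use it to bound the energy lost by the first crossing
of the minimizer. The table for LoopAda uses ordinary endpoint
arithmetic~\cite{moore}.

\section{Two-Predictor Model and Gradient Contributions}\label{sec:model}
The parameter vector $\theta=(\mu,\sigma,\kappa,\gamma)$ lists the signal,
the noise amplitude, the dispersion factor, and the LoopAda scale. It ranges
over
\[
 \mathcal P=\{\theta:|\theta_j/\theta_{0,j}-1|\le10^{-5},\ j=1,\ldots,4\},
 \qquad \theta_0=(.01,.1,10,1/256).
\]
The block has weights $w=(w_1,w_2)$ and is applied eight times. With
$(\kappa_1,\kappa_2)=(1,\kappa)$, put
\[
 c_{t,j}=\tfrac18+(t-\tfrac92)\sqrt{(\kappa_j^2-1)/336},
 \qquad t=1,\ldots,8.
\]
Then $\sum_tc_{t,j}=1$, $8\sum_tc_{t,j}^2=\kappa_j^2$, and
$64\sum_tc_{t,j}^3=3\kappa_j^2-2$. Fix $\lambda\ge0$ and a continuously
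differentiable $\varphi$ with $\varphi(0)=\varphi'(0)=0$. The normalized
prediction at design point $j$ is $\psi_j(w_j)$, where
\[
 \psi_j(s)=s+\frac{\lambda}{\sqrt2}\sum_{t=1}^8\varphi(\sqrt2\,c_{t,j}s).
\]
The training responses are $(Y_1,Y_2)=(\psi_1(\mu),\chi\sigma)$, with noise
sign $\chi=\pm1$. Writing $F_j(s)=\{\psi_j(s)-Y_j\}^2/2$, we have the
training loss and excess risk
\[
 F(w)=F_1(w_1)+F_2(w_2),\qquad
 \mathcal R_\lambda(w)=\tfrac12\{\psi_1(w_1)-Y_1\}^2+\tfrac12\psi_2(w_2)^2.
\]
The gradient $g_j=F_j'(w_j)$ is the sum over $t$ of the contributions
\begin{equation}\label{eq:contrib}
 g_{t,j}=\{\psi_j(w_j)-Y_j\}\,c_{t,j}\,
 \{1+\lambda\varphi'(\sqrt2\,c_{t,j}w_j)\}.
\end{equation}
Their pooled square $Q_j=8\sum_tg_{t,j}^2$ is at least $g_j^2$ by the
Cauchy--Schwarz inequality.

\paragraph{The cubic model}
By the \emph{cubic model} we mean $\varphi(u)=u^3$,
$0\le\lambda\le10^{-3}$, $\theta\in\mathcal P$, and $\chi=1$. It includes
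the linear block, $\lambda=0$. Here $\psi_j(s)=s+\nu_js^3$ with
$\nu_j=\lambda(3\kappa_j^2-2)/32$, so that $\nu_1\le3.2\times10^{-5}$ and
$0\le\nu_1\le\nu_2\le.0094$. Differentiation gives $F_j'(0)=-Y_j$ and
\[
 F_j''(s)=1+6\nu_js(2s-Y_j)+15\nu_j^2s^4.
\]
Since $6s(2s-Y_j)\ge-3Y_j^2/4$, it follows that
\begin{equation}\label{eq:curv}
 F_j''\ge.9999\ \text{ on }\R,\qquad
 F_j''\le1.005\ \text{ on }[-.1,.21].
\end{equation}

\section{Adam and LoopAda}\label{sec:alg}
\subsection{Moment Averages}
Let $B_k=\sum_{i=0}^{k-1}(.9)^i$ and $C_k=\sum_{i=0}^{k-1}(.999)^i$. For a
sequence $\bm z=(z_0,z_1,\ldots)$ with $z_0\ne0$, define the bias-corrected
averages and their ratio by
\[
 m_k(\bm z)=\frac1{B_k}\sum_{i<k}(.9)^{k-1-i}z_i,\quad
 s_k(\bm z)=\Bigl\{\frac1{C_k}\sum_{i<k}(.999)^{k-1-i}z_i^2\Bigr\}^{1/2},
 \quad A_k(\bm z)=\frac{m_k(\bm z)}{s_k(\bm z)}.
\]

\begin{proposition}[Faster decay gives a smaller step]\label{prop:compare}
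Suppose that $z_i$ and $z_i'$ are positive for $0\le i<k$, and that $z_i'$
and $z_i/z_i'$ are nonincreasing in this range. Then
\[
 z_{k-1}/z_0\le A_k(\bm z)\le A_k(\bm z')\le1.
\]
\end{proposition}
\begin{proof}
Let $\pi$ and $\pi'$ be the probability distributions on
$\{0,\ldots,k-1\}$ proportional to $(.9)^{-i}z_i'$ and
$(.999)^{-i}(z_i')^2$. The ratio $\pi_i/\pi_i'$ increases, while
$\zeta_i=z_i/z_i'$ does not. Oppositely ordered functions have nonpositive
covariance (Chebyshev's sum inequality~\cite{hardy}), so
\[
 \frac{m_k(\bm z)}{m_k(\bm z')}=\E_\pi\zeta\le\E_{\pi'}\zeta
 \le(\E_{\pi'}\zeta^2)^{1/2}=\frac{s_k(\bm z)}{s_k(\bm z')}.
\]
This is the middle inequality. Applying it to $\bm z'$ and a constant
sequence gives the last. The first follows from $m_k(\bm z)\ge z_{k-1}$ and
$s_k(\bm z)\le z_0$.
\end{proof}

\subsection{Update Rules and First-Trial Acceptance}
Both optimizers start at $w^{(0)}=0$. Let $\bm g_j$ and $\bm q_j$ be the
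sequences of values of $g_j$ and $\sqrt{Q_j}$ along the optimizer's own
iterates $w^{(0)},w^{(1)},\ldots$\,. With $\epsilon=10^{-8}$, update $k$ uses
\[
 v_j=\frac{m_k(\bm g_j)}{s_k(\bm g_j)+\epsilon},\qquad
 u_j=\frac{m_k(\bm g_j)}{s_k(\bm q_j)+\epsilon}.
\]
From $w=w^{(k-1)}$, Adam moves to $w-\eta v$. LoopAda takes
$d=u\|v\|/\|u\|$ if $\|u\|>10^{-30}$, and $d=u$ otherwise. Its slope is
$S=rg^\top d$, where $r=8^{-1/2}$, and a fallback direction replaces $d$ if
$S\le0$. The first trial is $w-hrd$, with
\[
 h=\min\left\{\frac{\gamma F(w)}{\max(S,10^{-30})},\ 10^{19},\
 \frac{.1\max(1,\|w\|)}{r\max(10^{-20},\|d\|)}\right\}.
\]
The last two entries are the clipping caps. The trial is accepted if $S>0$
and it lowers $F$ by at least $.05hS$; otherwise LoopAda backtracks.

Put $\Delta=-\gamma F(w)u/(g^\top u)$, and call the update \emph{regular} if
\begin{equation}\label{eq:regular}
 \|u\|>10^{-3},\quad g^\top u>10^{-3},\quad \|\Delta\|<.1,\quad
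 F(w)-F(w+\Delta)>.05\gamma F(w).
\end{equation}
In a regular update the first trial is $w+\Delta$, and it is accepted
without clipping or fallback. Indeed, $Q_j\ge g_j^2$ gives
$\|d\|=\|v\|\ge\|u\|$, so $S\ge rg^\top u>10^{-30}$. The value
$h=\gamma F(w)/S$ satisfies $-hrd=\Delta$, whence
$h<.1/(r\|d\|)<10^{19}$. The last condition in \eqref{eq:regular} then
gives acceptance.

\section{Prediction Risk through Sixteen Updates}\label{sec:risk}
Write $w_O^{(k)}$ for the LoopAda iterates and $w_A^{(k)}(\eta)$ for the
Adam iterates. The following is Theorem~2 of~\cite{tian}, with its gap
$7.9\times10^{-6}$ slightly enlarged.

\begin{theorem}[Uniform risk separation]\label{thm:main}
Let $\varphi$ be continuously differentiable with
$\varphi(0)=\varphi'(0)=0$. There is a $\bar\lambda>0$ such that, whenever
$0\le\lambda\le\bar\lambda$, $\theta\in\mathcal P$, and $\chi=\pm1$,
\[
 \max_{6\le j\le16}\mathcal R_\lambda(w_O^{(j)})
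 \le.65\inf_{\substack{6\le k\le16\\0\le\eta\le.1}}
 \mathcal R_\lambda\{w_A^{(k)}(\eta)\}.
\]
The infimum exceeds the maximum by at least $8.7\times10^{-6}$, and each of
LoopAda's first sixteen updates accepts its first trial, with no clipping
and no fallback. When $\varphi(u)=u^3$, these conclusions hold with
$\bar\lambda=10^{-3}$.
\end{theorem}

The theorem follows from one bound for each optimizer.

\begin{proposition}[Lower risk bound for Adam]\label{prop:adam}
In the cubic model, $\mathcal R_\lambda\{w_A^{(k)}(\eta)\}\ge\mu^2/4$ for
$0\le k\le16$ and $0\le\eta\le.1$.
\end{proposition}

\begin{proposition}[Upper risk bound for LoopAda]\label{prop:loop}
In the cubic model, the first sixteen LoopAda updates are regular, and
$\mathcal R_\lambda(w_O^{(k)})\le.162\mu^2$ for $5\le k\le16$.
\end{proposition}

Supplementary Sections~\ref{app:adam} and~\ref{app:loop} prove the
propositions, and Section~\ref{app:main} deduces the theorem. The value
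$\mu^2/4$ is the least linear risk on the diagonal $w_1=w_2$. Up to the
effect of $\epsilon$, Adam attains it at $k=1$ with $\eta=\mu/2$.

\section{Discussion}
The two proofs divide the available margin differently. For the cubic
block, the computation in~\cite{tian} bounds Adam's risk below by
$2.2276\times10^{-5}$ and LoopAda's above by $1.4362\times10^{-5}$. Our
bounds are about $2.5\times10^{-5}$ and $1.62\times10^{-5}$. The sharper
bound for Adam pays for a cruder one for LoopAda, and this is why four
decimals are enough.

The LoopAda bound still involves arithmetic. Its signal weight overshoots
$\mu$ by almost one half near update 14, and the constant $.65$ requires
this overshoot to be estimated within several percent.
Table~\ref{tab:rows} does so, and it is the only trajectory computation in
the proof.

\clearpage
\begin{center}\LARGE\bfseries Supplementary Material\end{center}
\section*{Guide to the Proofs}
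\begin{center}\small
\begin{tabular}{@{}llr@{}}
\toprule
Result & Argument & Page\\
\midrule
Proposition~\ref{prop:adam} & Energy loss and comparison of coordinates
 (Section~\ref{app:adam}) & \pageref{app:adam}\\
Proposition~\ref{prop:loop} & Scalar recursion and endpoint bounds
 (Section~\ref{app:loop}) & \pageref{app:loop}\\
Theorem~\ref{thm:main} & Symmetry and continuity
 (Section~\ref{app:main}) & \pageref{app:main}\\
\bottomrule
\end{tabular}
\end{center}
Sections~\ref{app:adam} and~\ref{app:loop} work in the cubic model. In each,
$(x_k,y_k)$ denotes iterate $k$ of the optimizer under study, and
\[
 e_k=-F_1'(x_k)/Y_1,\qquad f_k=-F_2'(y_k)/\sigma
\]
are its normalized negative gradients, with $e_0=f_0=1$.

\appendix
\numberwithin{equation}{section}
\section{Proof of Proposition~\ref{prop:adam}}\label{app:adam}
At $\eta=0$ the risk is $Y_1^2/2\ge\mu^2/2$, so assume $0<\eta\le.1$.
Because $F$ is separable, Adam updates its two coordinates independently.

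\subsection{Energy Loss in the Nuisance Coordinate}
\begin{lemma}[No return to the origin]\label{lem:return}
If $n\le16$ and $y_n\le.71\mu$, then $0=y_0<y_1<\cdots<y_n$.
\end{lemma}
\begin{proof}
Modify $F_2$ outside $[0,.21]$ by continuing $F_2''$ as a constant on each
side, so that $.9999\le F_2''\le1.005$ everywhere. Step~2 shows that the
resulting iterates stay in $[0,.21]$. They are therefore the original
iterates.

\medskip\noindent\textit{Step 1: Heavy-ball form.}
Put $M_0=0$, $M_k=B_km_k(\bm f)$, and $s_k=s_k(\bm f)$. By the mean value
theorem,
\[
 M_k=.9M_{k-1}+f_{k-1},\qquad f_k=f_{k-1}-\alpha_kM_k,\qquad
 \alpha_k=\frac{\tau_k}{B_k(s_k+\epsilon/\sigma)},
\]
where $\tau_k=\eta F_2''(\xi_k)/\sigma$ for some $\xi_k$. Write
$\alpha=\alpha_1=\tau_1/(1+\epsilon/\sigma)$. The curvature bounds give
$\alpha\le1.006$, $\tau_k\le1.006\alpha$, and $\tau_{k+1}\le1.006\tau_k$.
We claim that
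\begin{equation}\label{eq:alpha}
 \alpha_{k+1}\le.75\alpha,\qquad \alpha_{k+1}\le1.05\alpha_k
 \qquad(1\le k\le15).
\end{equation}
Keeping only the term $f_0$ in $s_k$ gives
$(B_ks_k)^2\ge B_k^2(.999)^{k-1}/k\ge1.8$ for $2\le k\le16$. For the last
inequality, use $B_2=1.9$, $B_3=2.71$, $B_5>4.09$, and $B_{10}>6.5$ up to
$k=2$, $4$, $9$, and $16$, respectively. The first claim follows because
$1.006/\sqrt{1.8}<.75$. Next, $C_{k+1}\ge B_{k+1}$ implies
\[
 s_{k+1}^2\ge(1-1/C_{k+1})s_k^2\ge(1-1/B_{k+1})s_k^2=.9(B_k/B_{k+1})s_k^2.
\]
Also $B_{k+1}=B_k+(.9)^k\ge1.02B_k$ for $k\le15$. Hence
$(B_{k+1}s_{k+1})^2\ge.918(B_ks_k)^2$, and the second claim follows because
$1.006/\sqrt{.918}<1.05$.

\medskip\noindent\textit{Step 2: A nonincreasing energy.}
For $1\le k\le16$, define
\[
 p_k=1.9M_k+f_k,\qquad \rho_k=\frac{\alpha_k}{3.8-\alpha_k},\qquad
 L_k=f_k^2+\rho_kp_k^2.
\]
Since $.9p_k=1.9M_{k+1}-f_k$, a difference of squares gives
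\[
 p_{k+1}^2-.81p_k^2=(f_k+f_{k+1})(3.8-\alpha_{k+1})M_{k+1}
 =(f_k^2-f_{k+1}^2)/\rho_{k+1},
\]
that is,
\begin{equation}\label{eq:energy}
 L_{k+1}=f_k^2+.81\rho_{k+1}p_k^2.
\end{equation}
By \eqref{eq:alpha}, $\rho_{k+1}\le.2465\alpha<1/4$ and
$1/\rho_k\le1.05/\rho_{k+1}+.05$. Thus $\rho_{k+1}\le1.0625\rho_k$, and
\begin{equation}\label{eq:decay}
 L_{k+1}\le.861L_k+.139f_k^2\le L_k\qquad(1\le k\le15).
\end{equation}
Inserting $f_1=1-\alpha$ and $p_1=2.9-\alpha$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:L2}
 L_2\le(1-\alpha)^2+.2\alpha(2.9-\alpha)^2
 =1-\alpha(.318+.16\alpha-.2\alpha^2)\le1-\alpha/4.
\end{equation}
Therefore $|f_k|\le1$ for all $k\le16$. As $\sigma(1-f_k)=F_2''(\xi)y_k$
for some $\xi$, we obtain $0\le y_k<.21$.

\medskip\noindent\textit{Step 3: The first crossing.}
If $f_0,\ldots,f_{n-1}$ are positive, each of the first $n$ updates
increases $y$, as required. Otherwise let $i<n$ be the first index with
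$f_i\le0$. Then $f_0,\ldots,f_{i-1}$ are positive and decreasing, so
Proposition~\ref{prop:compare} gives
\[
 |f_i|\le f_{i-1}-f_i\le\tau_iA_i(\bm f)\le1.006\alpha,
 \qquad\text{and hence}\qquad f_i^2\le1.02\alpha.
\]
If $i\ge2$, then \eqref{eq:decay} and \eqref{eq:L2} give
$L_{i+1}\le.861(1-\alpha/4)+.142\alpha\le.861$. If $i=1$, then $\alpha\ge1$
and $L_2\le3/4$. In both cases $f_n^2\le L_n\le.861<(.928)^2$. It follows
that $y_n\ge.072\sigma/1.005>.71\mu$, contrary to the hypothesis.
\end{proof}

\subsection{Comparison of the Signal and Nuisance Coordinates}
\begin{proof}[Proof of Proposition~\ref{prop:adam}]
If $y_k>.71\mu$, the risk is at least $y_k^2/2>\mu^2/4$. Otherwise
$0=y_0<\cdots<y_k\le.71\mu$ by Lemma~\ref{lem:return}. Put
$z_i=-F_1'(x_i)$ and $z_i'=-F_2'(y_i)$. By \eqref{eq:curv},
$z_0',\ldots,z_k'$ decrease and exceed $9\mu$. We show by induction on
$i\le k$ that
\[
 0\le x_i\le y_i,\qquad z_0/z_0'\ge\cdots\ge z_i/z_i'>0.
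\]
This is clear for $i=0$. If it holds for $i-1$, then $z_0,\ldots,z_{i-1}$
decrease from $Y_1<9\mu$, so $s_i(\bm z)\le Y_1\le s_i(\bm z')$. Adam's
increment in each coordinate is $\eta A_is_i/(s_i+\epsilon)$, evaluated at
$\bm z$ or $\bm z'$. Proposition~\ref{prop:compare} and
$m_i(\bm z)\ge z_{i-1}$ therefore give
\[
 \frac{\eta z_{i-1}}{Y_1+\epsilon}\le x_i-x_{i-1}\le y_i-y_{i-1}\le\eta.
\]
Thus $0\le x_i\le y_i<\mu$, and so $z_i>0$. By \eqref{eq:curv},
\[
 1-\frac{z_i}{z_{i-1}}\ge\frac{.9999\,\eta}{Y_1+\epsilon}
 >\frac{1.005\,\eta}{9\mu}\ge1-\frac{z_i'}{z_{i-1}'},
\]
which completes the induction. Since $\nu_1\le\nu_2$, the number
$t=\psi_1(x_k)$ lies in $[0,\psi_2(y_k)]$. The risk is therefore at least
$\{(Y_1-t)^2+t^2\}/2\ge Y_1^2/4\ge\mu^2/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:loop}}\label{app:loop}
\subsection{Reduction to a Scalar Recursion}
Write $a_k=A_k(\bm e)$. In the next lemma, a single coefficient $\Gamma$
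absorbs the parameter box, the cubic term, and $\epsilon$.

\begin{lemma}[One LoopAda update]\label{lem:step}
Let $1\le k\le16$, and abbreviate $(e,f,a)=(e_{k-1},f_{k-1},a_k)$. Suppose
the first $k-1$ updates are regular, and
\[
 -.51\le e_i\le1\ \ (i<k),\qquad f_0\ge\cdots\ge f_{k-1}\ge.97,\qquad
 |a|\le1,\qquad ea\ge-.14.
\]
Then update $k$ is regular, $0<f_k<f$, and
\begin{gather}
 e_k=e-\frac{\Gamma\{1+e^2/(100f^2)\}\,a}{(e/f^2)\,a+N}
 \quad\text{for some }\Gamma\in[.19527,.19536],\ N\in[1,1/f],
 \label{eq:scalar}\\
 f_k^2\ge1.01(.99609)^k-e_k^2/100.\label{eq:f}
\end{gather}
\end{lemma}
\begin{proof}
\textit{Step 1: Normalization.}
By \eqref{eq:curv}, the earlier iterates satisfy $0\le x_i\le.016$ and
$0\le y_i\le.0031$. At such points $\psi_j'$ lies in $[1,1+10^{-6}]$. So
does the last factor $1+6\lambda c_{t,j}^2w_j^2$ of \eqref{eq:contrib},
because $c_{t,j}^2\le\kappa_j^2/8$. Hence $\sqrt{Q_j}=\kappa_j|g_j|$ up to
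relative error $10^{-6}$. Since
$s_k(\bm q_j)\ge Y_j\{(.999)^{15}/16\}^{1/2}>.002$, omitting $\epsilon$
costs a relative error of at most $5\times10^{-6}$. Replacing any of
$Y_1,\sigma,\kappa,\gamma$ by the corresponding entry of $\theta_0$ costs at
most $1.01\times10^{-5}$. With $b=A_k(\bm f)$, each of the following
therefore has relative error below $4\times10^{-5}$:
\[
 \begin{gathered}
 \gamma F\approx10^{-4}\,\frac{e^2+100f^2}{512},\qquad
 -u_1\approx a,\qquad -u_2\approx\frac b{10},\\
 g_1u_1\approx\frac{ea}{100},\qquad g_2u_2\approx\frac{fb}{100},\qquad
 \frac{F_1''}{Y_1}\approx100\ \text{ on }[-.02,.02].
 \end{gathered}
\]
Proposition~\ref{prop:compare} gives $f\le b\le1$. Thus $ea+fb\ge.8$ and
$|ea|+fb\le1.35(ea+fb)$, so $g^\top u\approx(ea+fb)/100$ with relative error
at most $5.4\times10^{-5}$.

\medskip\noindent\textit{Step 2: Regularity and the signal coordinate.}
These estimates give $.09<\|u\|<1.01$, $g^\top u>.0079$, and
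$1.8\times10^{-5}<\gamma F<2\times10^{-5}$, whence $\|\Delta\|<.0026$.
Because $g^\top\Delta=-\gamma F(w)$, Taylor's theorem and \eqref{eq:curv}
yield
\begin{equation}\label{eq:loss}
 0\le F(w+\Delta)-(1-\gamma)F(w)\le.51\|\Delta\|^2<.2\gamma F(w).
\end{equation}
The update is therefore regular, and $0<\Delta_2<.0026$ gives $0<f_k<f$.
For some $\xi\in[-.02,.02]$,
\[
 e-e_k=\frac{F_1''(\xi)}{Y_1}\,\Delta_1
 \approx\frac{(e^2+100f^2)\,a}{512(ea+fb)},
\]
with total relative error below $2\times10^{-4}$. This is \eqref{eq:scalar}
with $N=b/f$, since $100/512=.1953125$.

\medskip\noindent\textit{Step 3: The nuisance coordinate.}
The left inequality in \eqref{eq:loss} holds at every regular update, by
convexity. Together with $\psi_j'\ge1$, it gives
\[
 Y_1^2e_k^2+\sigma^2f_k^2\ge2F(x_k,y_k)\ge(1-\gamma)^k(Y_1^2+\sigma^2).
\]
Here $|Y_1^2/\sigma^2-.01|<5\times10^{-7}$ and $|e_k|<1.3$, so
$f_k^2\ge1.01(1-\gamma)^k-e_k^2/100-5\times10^{-7}$. Finally,
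$1-\gamma>.996093$ implies $(1-\gamma)^k>(.99609)^k+2\times10^{-6}$ for
$1\le k\le16$, which proves \eqref{eq:f}.
\end{proof}

\subsection{Endpoint Bounds and Prediction Risk}
\begin{table}[htbp]
\centering\small
\caption{Bounds $a_k^-\le a_k\le a_k^+$, $e_k^-\le e_k\le e_k^+$, and
$f_k\ge\fl_k$ in the cubic model}
\label{tab:rows}
\medskip
$\begin{array}{@{}r@{\qquad}rr@{\qquad}rr@{\qquad}r@{}}
\toprule
k&a_k^-&a_k^+&e_k^-&e_k^+&\fl_k\\
\midrule
0&&&1&1&1\\
1&1&1&.9013&.9014&.9989\\
2&.9958&.9961&.7979&.7983&.9978\\
3&.9878&.9883&.6892&.6902&.9967\\
4&.9746&.9756&.5746&.5765&.9954\\
5&.9543&.9561&.4536&.4567&.9941\\
6&.9247&.9275&.3257&.3305&.9926\\
7&.8824&.8866&.1911&.1982&.9911\\
8&.8236&.8295&.0511&.0614&.9893\\
9&.7439&.7520&-.0904&-.0759&.9873\\
10&.6401&.6512&-.2259&-.2055&.9852\\
11&.5126&.5281&-.3436&-.3155&.9829\\
12&.3683&.3897&-.4321&-.3953&.9806\\
13&.2193&.2473&-.4866&-.4412&.9785\\
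14&.0773&.1122&-.5100&-.4565&.9764\\
15&-.0508&-.0082&-.5085&-.4467&.9745\\
16&-.1627&-.1081&-.4890&-.4169&.9727\\
\bottomrule
\end{array}$
\end{table}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
\textit{Step 1: Induction along the table.}
We show that the updates are regular, that $f_k$ decreases, and that the
bounds of Table~\ref{tab:rows} hold. Row $k$ follows from the printed rows
above it by three substitutions, each rounded outward.
\begin{enumerate}
\item We have $a_k=(\sqrt{C_k}/B_k)\,M_k/\sqrt{V_k}$, where $M_0=V_0=0$ and
\[
 M_k=.9M_{k-1}+e_{k-1},\qquad V_k=.999V_{k-1}+e_{k-1}^2.
\]
Bounding these two running sums term by term gives $a_k^\pm$. In every row
$|a_k|\le1$ and $e_{k-1}a_k\ge-(.3436)(.3897)>-.14$, so
Lemma~\ref{lem:step} applies.
\item The decrement in \eqref{eq:scalar} is $Pa/(Ea+N)$, with
$P=\Gamma\{1+e^2/(100f^2)\}$ and $E=e/f^2$. Row $k-1$ and $f\le1$ bound
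$P$, $E$, and $N$. The decrement is monotone in each of $P,E,N,a$
separately, so its extremes occur at endpoints. Subtracting its largest
value from $e_{k-1}^-$ and its smallest from $e_{k-1}^+$ gives $e_k^\pm$.
\item Inserting the largest value of $e_k^2$ in \eqref{eq:f} gives $\fl_k$.
\end{enumerate}
For example, at $k=11$ we have $\sqrt{C_{11}}/B_{11}=.482133\ldots$,
$M_{11}\in[2.03131,2.08497]$, and $V_{11}\in[3.62392,3.64936]$. Hence
$a_{11}\in[.5126,.5281]$. The decrement lies between
\[
 \frac{(.195352)(.5126)}{1.01503-(.2055)(.5126)}>.1100
 \qquad\text{and}\qquad
 \frac{(.195463)(.5281)}{1-(.23274)(.5281)}<.1177.
\]
Thus $e_{11}\in[-.3436,-.3155]$ and
$f_{11}^2\ge.967399-.001181>(.9829)^2$.

\medskip\noindent\textit{Step 2: The risk bound.}
Since $f_k\ge.97$, we have $0\le y_k\le.0031$ and
$\psi_2'(y_k)\le1+10^{-6}$, as in Lemma~\ref{lem:step}. Consequently
$|\psi_1(x_k)-Y_1|\le Y_1|e_k|$ and
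$0\le\psi_2(y_k)\le\sigma(1-f_k+10^{-6})$, so that
\[
 2\mathcal R_\lambda(x_k,y_k)/\mu^2\le e_k^2+100(1-f_k)^2+10^{-4}.
\]
The table gives
\[
 e_k^2+100(1-f_k)^2\le
 \begin{cases}
 (.5100)^2+(.236)^2<.3160,&5\le k\le14,\\
 (.5085)^2+(.255)^2<.3237,&k=15,\\
 (.4890)^2+(.273)^2<.3140,&k=16.
 \end{cases}
\]
In every case $\mathcal R_\lambda(x_k,y_k)\le.162\mu^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{The cubic block.}
When $\varphi(u)=u^3$, changing the signs of $\chi$ and $w_2$ together
negates $g_2$ and preserves $g_1$, $Q_1$, $Q_2$, $F$, and
$\mathcal R_\lambda$. The trajectories for $\chi=-1$ are therefore
reflections of those for $\chi=1$, and Propositions~\ref{prop:adam}
and~\ref{prop:loop} hold for both signs. For $0\le\lambda\le10^{-3}$, all
sixteen updates are regular, the risk ratio is at most $.162/.25=.648$, and
the gap is at least $.088\mu^2>8.79\times10^{-6}$.

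\paragraph{General perturbations.}
Fix $\varphi$ and $\chi$. Let $\mathcal U$ be the set of
$(\lambda,\theta,\eta)\in[0,\infty)\times\mathcal P\times[0,.1]$ for which
the first sixteen LoopAda updates are regular and, for all $6\le j,k\le16$,
\[
 \mathcal R_\lambda(w_O^{(j)})<.65\,\mathcal R_\lambda\{w_A^{(k)}(\eta)\},
 \qquad
 \mathcal R_\lambda(w_O^{(j)})+8.7\times10^{-6}
 <\mathcal R_\lambda\{w_A^{(k)}(\eta)\}.
\]
The quantities $F$, $\mathcal R_\lambda$, $g_j$, and $Q_j$ are continuous in
$(\lambda,\theta,w)$. Since $\epsilon>0$, Adam's iterates are continuous in
$(\lambda,\theta,\eta)$. The inequalities \eqref{eq:regular} are strict, so
by induction on $k$, near any point of $\mathcal U$ LoopAda's update $k$
remains regular and its output $w+\Delta$ is continuous. Hence $\mathcal U$
is relatively open.

At $\lambda=0$ the model does not depend on $\varphi$, and the cubic case
shows that $\mathcal U$ contains the compact set
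$\{0\}\times\mathcal P\times[0,.1]$. It therefore contains
$[0,\bar\lambda]\times\mathcal P\times[0,.1]$ for some $\bar\lambda>0$.
Taking the smaller $\bar\lambda$ for the two signs proves the
theorem.\hfill\qedsymbol

\end{document}
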